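# Data-Driven Stabilization of Principal Equilibria in Generic Linear-Threshold Networks with a Single Broadcast Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies unknown discrete-time linear-threshold networks with fewer inputs than nodes. An equilibrium is *regular* if no node sits exactly at a threshold. It is *principal* if it lies in an unbounded component of the set of nondegenerate equilibrium state-input pairs. For any scalar input that reaches every node, and almost every connectivity matrix, we prove that every regular principal equilibrium is globally exponentially stabilizable by a possibly discontinuous state feedback. No bound on the weights and no open-loop stability is required. These equilibria realize all but finitely many firing rates of any chosen node. The theorem extends to $m$ inputs in general position, and the feedback can be learned from noiseless state data along one trajectory. When only $m$ outputs are measured, one fixed switching controller regulates them, for almost every connectivity matrix, to almost every value in an explicit set. The restriction to principal equilibria cannot be dropped: the others can fail to be stabilizable for an open set of weights, and deciding their stabilizability is NP-hard. We do not bound the length of the transients.

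## I. Introduction

Neural populations are usually controlled through a few channels, such as a sound or a stimulation current, each of which affects many populations at once. The connectivity is unknown, and it may be strong enough to produce several attractors. This paper asks which firing patterns of a linear-threshold network can be stabilized under these conditions, and whether the controller can be found from data.

*Literature review.* Wang, Duong-Tran and Cortés [1] formulate the data-driven stabilization problem for these networks and give two designs based on linear matrix inequalities (LMIs). They assume that the problem is solvable and that rich data are available. We show below that both sets of LMIs require as many independent inputs as nodes.

Other global results also restrict the weights. Nozari and Cortés [2] treat inputs that silence selected nodes, with a stability condition on the rest. In continuous time, Lyapunov diagonal stability implies global stability [3], whereas stability of every linear mode does not [4]. Gokhale et al. [5] obtain output tracking for known networks that admit contracting feedbacks and observers. Sontag and Sussmann [6] prove controllability for arbitrary weights and generic input matrices, but their model has no decay term and their proof uses the tails of tanh. Sun et al. [7] bound the number of control nodes for bijective activations. For saturated linear systems in general, even stability is undecidable [8].

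We use several existing ideas. Steering along a path of equilibria with controllable linearizations is the quasi-static method of Coron and Trélat [9]. Camlibel, Heemels and Schumacher [10] study conewise linear systems by moving the nonlinearity to the input. Preparing unstable modes before a transition is familiar from stable inversion [11]. Our output regulator combines the robust servomechanism [12] with switching through a list of controllers [13], [14]. Input design for rich data is treated in [15] for linear systems and in [16] for a class of nonlinear systems with saturated outputs.

*Statement of Contributions.* Fix an input matrix with $m$ columns, any $m$ rows of which are independent. For $m=1$, this says that the input reaches every node. For all connectivity matrices outside an algebraic hypersurface, we prove the following.

1. Every regular principal equilibrium is globally exponentially stabilizable (Theorem 4.5).
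2. One fixed input sequence generates rich noiseless data from every initial state. A controller that does not know the weights can therefore stabilize every regular equilibrium that a model-based controller can (Theorem 5.2).
3. For each output matrix with $m$ rows, and outside a further hypersurface, one fixed output-feedback controller attains almost every output value of a principal equilibrium (Theorem 6.1).

The main difficulty is that paths of equilibria cross thresholds. The equilibria at the crossings need not be even locally stabilizable, so the quasi-static method fails there. We show that the state can be steered past such equilibria without settling at them. Section VII illustrates this and proves the negative results for nonprincipal equilibria.

*Notation.* We write $[z]_0^s=\min\{\max\{z,0\},s\}$, componentwise. For index sets $S,S'$, the matrix $B_S$ consists of the rows of $B$ in $S$, the matrix $C_{\cdot S}$ consists of the columns of $C$ in $S$, and $W_{SS'}$ is the corresponding submatrix. The diagonal matrix $R_S$ has ones on $S$ and zeros elsewhere. A *word* is a finite nonempty sequence of inputs. A property holds for *generic* $W$ if it holds outside the zero set of a nonzero polynomial.

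## II. Problem Formulation

Consider
$$x(t+1)=f(x(t),u(t)),\qquad f(x,u)=\alpha x+[Wx+Bu+d]_0^s, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $1\le m\le n$, $\alpha\in(0,1)$ and $s>0$. The vector $d$ is a bias or constant disturbance, and $d=0$ gives the model of [1]. States lie in the invariant box $X=[0,\bar s]^n$, where $\bar s=s/(1-\alpha)$. The word "global" refers to $X$.

An *equilibrium* is a pair $p=(x,u)$ with $f(x,u)=x$. With $z=Wx+Bu+d$, let
$$S(p)=\{i:0<z_i<s\},\qquad T(p)=\{i:z_i\in\{0,s\}\}.$$
The equilibrium is *regular* if $T(p)=\emptyset$. This is automatic when $x$ is interior to $X$. Near a regular equilibrium, $f$ is affine with state and input matrices
$$A_S=\alpha I+R_SW,\qquad R_SB,\qquad\text{where }S=S(p).$$

A trajectory can converge to $r$ only if $r$ is the state of an equilibrium. Indeed, convergence gives $f(r,u(t))\to r$, and $f(r,\mathbb R^m)$ is a finite union of polyhedra, hence closed.

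**Problem 1.** Given $\alpha$, $s$, a reference $r$ and state measurements, but not $W,B,d$, drive the state to $r$ from every initial condition.

**Problem 2.** Given only measurements of $e=Cx-y$, where $C\in\mathbb R^{m\times n}$ and $y\in\mathbb R^m$, drive $e$ to zero with a convergent input.

The existing designs do not apply when $m<n$.

**Proposition 2.1** *(The LMI designs require full actuation):* Under the data richness assumption of [1], feasibility of the LMIs of either of its two synthesis theorems implies $\operatorname{rank}B=n$.

*Proof.* Under that assumption, the data-based closed-loop matrices equal the true ones. The first design imposes $W+BK_1+BK_2=(1-\alpha)I$ and makes $\alpha I+W+BK_1=I-BK_2$ Schur stable. The second makes
$$\begin{bmatrix}\alpha I+W+BK_1&BK_2\\ I&I\end{bmatrix}$$
Schur stable. In both cases, a singular $BK_2$ would produce the eigenvalue $1$. ∎

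## III. Equilibria of Generic Networks

### A. Nondegeneracy

Let $M=W-(1-\alpha)I$. At an equilibrium with sets $S,T$, the coordinates of $x$ outside $S$ belong to $\{0,\bar s\}$, and
$$(Mx+Bu+d)_{S\cup T}=0. \tag{2}$$
We call $(S,T,x_{S^c})$ its *pattern*. There are finitely many patterns. For a fixed pattern, (2) is a linear system in $(x_S,u)$ with matrix
$$J=\begin{bmatrix}M_{S\cup T,\,S}&B_{S\cup T}\end{bmatrix}.$$
The equilibrium is *nondegenerate* if $J$ has full row rank. This forces $|T|\le m$.

**Assumption 1** *(General position):*

- (i) Any $m$ rows of $B$ are linearly independent.
- (ii) The pair $(\alpha I+W_{SS},B_S)$ is stabilizable for every nonempty $S$.
- (iii) Every equilibrium with $x\ne0$ is nondegenerate.

By (ii), every pair $(A_S,R_SB)$ is stabilizable, since the coordinates outside $S$ decay at rate $\alpha$.

**Lemma 3.1** *(Genericity):* Fix $\alpha$, $s$ and a matrix $B$ satisfying (i).

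- (a) For every $d$, Assumption 1 holds for generic $W$.
- (b) For every $W$, condition (iii) holds for all $d$ outside finitely many hyperplanes.

*Proof.* (a) Each $B_S$ has a nonzero column $b$. Every nonzero vector is cyclic for some matrix. Hence $\det[\,b\ \ W_{SS}b\ \cdots\ W_{SS}^{|S|-1}b\,]$ is a nonzero polynomial in $W$, which gives (ii).

For (iii), fix a pattern and regard the left side of (2) as a function of $(W,x_S,u)$ on the open set where $x\neq0$. Its derivative in $W$ is onto. By the parametric transversality theorem [17], for almost every $W$, zero is a regular value of the resulting function of $(x_S,u)$. That is, $J$ has full row rank at every solution with $x\ne0$. The exceptional set of $W$ is semialgebraic and has measure zero, so it lies in an algebraic hypersurface.

(b) For each pattern with a rank-deficient $J$, choose $\nu\neq0$ with $\nu^\top J=0$. Then (2) is solvable only if
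$$\nu^\top(d+M_{\cdot S^c}x_{S^c})_{S\cup T}=0, \tag{3}$$
which confines $d$ to a hyperplane. ∎

Let $\mathcal E$ be the set of nondegenerate equilibria. It is semialgebraic, so it has finitely many connected components. An equilibrium is **principal** if it belongs to an unbounded component of $\mathcal E$.

Under Assumption 1, a degenerate equilibrium has $x=0$, $S=\emptyset$ and $|T|>m$, and then $T$ determines $u$. Thus there are only finitely many degenerate equilibria, and none is regular.

### B. Extent of the principal equilibria

For $g\in\mathbb R^m\setminus\{0\}$, let $X_g$ be the face of $X$ on which $g^\top B^\top x$ is maximal. For $C\in\mathbb R^{m\times n}$, define
$$\mathcal Y(C)=\{y:\ g^\top(Cx-y)>0\text{ for all }g\ne0\text{ and }x\in X_g\}.$$
Two cases are of particular interest.

- If $C=B^\top$, then $\mathcal Y(C)$ is the interior of the whole output range $CX$.
- If $m=1$ and (i) holds, the faces $X_{\pm1}$ are opposite corners $c_\pm$ of $X$, and $\mathcal Y(C)=(Cc_-,Cc_+)$. Changing the sign of $C$ if necessary covers all values strictly between $Cc_-$ and $Cc_+$. For $Cx=x_i$, these are all rates in $(0,\bar s)$.

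**Proposition 3.2** *(Outputs of principal equilibria):* Let Assumption 1 hold and let $C\in\mathbb R^{m\times n}$.

- (a) Every nonzero $y\in\mathcal Y(C)$ equals $Cx$ at some principal equilibrium.
- (b) There is a finite union $\mathcal H\subset\mathbb R^m$ of affine hyperplanes, with $0\in\mathcal H$, such that every equilibrium with $Cx\notin\mathcal H$ is regular and satisfies
$$\det\begin{bmatrix}A_S-I&R_SB\\ C&0\end{bmatrix}\neq0. \tag{4}$$
- (c) If each constant input has exactly one equilibrium state, then every equilibrium with $x\ne0$ is principal.

*Proof.* (a) We use Browder's theorem [18]: if $K\subset\mathbb R^k$ is nonempty, compact and convex, and $\Phi:[0,\Lambda]\times K\to K$ is continuous, then $\{(\lambda,p):\Phi(\lambda,p)=p\}$ has a connected subset meeting both $\lambda=0$ and $\lambda=\Lambda$.

First, $u^\top(Cx-y)>0$ at all equilibria with $|u|$ large. Otherwise there are equilibria with $|u_k|\to\infty$, $u_k/|u_k|\to g$, $x_k\to x$ and $g^\top(Cx-y)\le0$. Every node with $B_ig\ne0$ is eventually saturated on the side given by the sign of $B_ig$. Thus $x\in X_g$, contradicting $y\in\mathcal Y(C)$.

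Choose $\varepsilon>0$ with $\varepsilon|u|<2|y|$ at every degenerate equilibrium $(0,u)$, and set
$$\Psi_\lambda(x,u)=Cx+\varepsilon\lambda u-(1+\lambda^2)y .$$
Since $2\lambda\le1+\lambda^2$, no $\Psi_\lambda$ with $\lambda\geq0$ vanishes at a degenerate equilibrium.

Fix $\Lambda>0$. If $\varrho\ge\Lambda|y|/\varepsilon$ is large enough, then $u^\top\Psi_\lambda>0$ for all $\lambda\in[0,\Lambda]$ and all equilibria with $|u|=\varrho$. Let $\Pi$ be the projection onto the ball $|u|\le\varrho$. Apply Browder's theorem on the product of $X$ and this ball to
$$\Phi(\lambda,x,u)=\big(f(x,u),\ \Pi(u-\Psi_\lambda(x,u))\big).$$
A fixed point is an equilibrium at which either $\Psi_\lambda=0$, or $|u|=\varrho$ and $\Psi_\lambda$ is a negative multiple of $u$. The second case is excluded by the choice of $\varrho$.

Hence one component of $\mathcal E$ contains a zero of $\Psi_0$ and a zero of $\Psi_\Lambda$. The former has $Cx=y$. The latter has
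$$\varepsilon\Lambda|u|\ge(1+\Lambda^2)|y|-\max_{X}|Cx|.$$
For large $\Lambda$, it lies outside all of the finitely many bounded components.

(b) The nondegenerate equilibria of one pattern lie in the affine space $V$ defined by (2) and the fixed values $x_{S^c}$. This space has dimension $m-|T|$. If $T\neq\emptyset$, or if $(x,u)\mapsto Cx$ is not injective on $V$, the image of $V$ lies in a hyperplane. Let $\mathcal H$ consist of these hyperplanes and one through $0$, which accounts for the degenerate equilibria. For every remaining pattern, the direction space of $V$ is $\ker[\,A_S-I\ \ R_SB\,]$, and injectivity is (4).

(c) The equilibrium state $x(u)$ has a closed graph and takes values in $X$, so it is continuous. It vanishes exactly when $Bu+d\le0$. If $x(u)\ne0$, choose $i$ with $B_iu+d_i>0$. The inputs $u+\lambda B_i^\top$, $\lambda\ge0$, then give an unbounded path in $\mathcal E$. ∎

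## IV. Global Stabilization by State Feedback

### A. Resetting and moving within a mode

Write $x\rightsquigarrow x'$ if $x'$ is in the closure of the set of states reachable from $x$. This relation is transitive because $f$ is continuous. Define
$$\mathcal A=\{x'\in X:\ x\rightsquigarrow x'\text{ for every }x\in X\}.$$
The set $\mathcal A$ is closed. If $x\in\mathcal A$ and $x\rightsquigarrow x'$, then $x'\in\mathcal A$.

**Lemma 4.1** *(Reset):* Let Assumption 1 hold. Then $\mathcal A\neq\emptyset$. If an open set $U$ meets $\mathcal A$, some word sends all of $X$ into $U$, and so does every sufficiently close word of the same length.

*Proof.* Choose $g$ with $B_ig\neq0$ for all $i$. A large multiple of $g$ saturates every node at every $x\in X$. Under this input, $f=c+\alpha(x-c)$ for a corner $c$ of $X$, so $c\in\mathcal A$.

Some word sends $c$, and hence a neighborhood of $c$, into $U$. Precede it by enough repetitions of the saturating input. The last claim follows from compactness of $X$. ∎

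**Lemma 4.2** *(Motion within a mode):* Let Assumption 1 hold. If the segment from $(x_1,u_1)$ to $(x_2,u_2)$ consists of regular equilibria, then $x_1\rightsquigarrow x_2$.

*Proof.* The set $S$ is constant on the segment, and the distance to the thresholds is bounded below. Choose $K$ with $A_S+R_SBK$ Schur stable. There is then $\delta>0$ such that, for every $(\bar x,\bar u)$ on the segment, the feedback $\bar u+K(x-\bar x)$ drives all states within $\delta$ of $\bar x$ to $\bar x$. Subdivide the segment and use transitivity. ∎

### B. Crossing the thresholds

The next fact is a form of controllability with bounded inputs, cf. [19].

**Lemma 4.3** *(Small inputs):* Let $(A,G)$ be stabilizable, and let $V_s$ be the spectral subspace of $A$ for the eigenvalues of modulus less than one. Let $\mathcal R$ be the set reachable from $0$ in $\xi^+=A\xi+Gv$ with $|v|\le\delta$, where $\delta>0$. Then $\mathcal R+V_s=\mathbb R^n$.

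*Proof.* The set $\mathcal R$ is an increasing union of convex sets. If the claim fails, some functional $\nu\ne0$ is therefore bounded above on $\mathcal R+V_s$. Then $\nu\perp V_s$ and $\sum_j|G^\top(A^\top)^j\nu|<\infty$.

Consequently, the vectors $\nu\perp V_s$ with $G^\top(A^\top)^j\nu\to0$ form a nonzero $A^\top$-invariant subspace. Its complexification contains an eigenvector. This eigenvector annihilates $V_s$, so its eigenvalue has modulus at least one. It must then lie in $\ker G^\top$, contradicting the Hautus test. ∎

The following lemma is the key step. It does not require $p_0$ to be stabilizable.

**Lemma 4.4** *(Threshold crossing):* Let Assumption 1 hold and let $p_0=(x_0,u_0)\in\mathcal E$.

- (a) The point $p_0$ is an endpoint of a segment whose other points are regular equilibria.
- (b) There is a ball around $p_0$ in which any two regular equilibria $p_1=(x_1,u_1)$ and $p_2=(x_2,u_2)$ satisfy $x_1\rightsquigarrow x_2$.

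*Proof.* Let $S=S(p_0)$ and $T=T(p_0)=T_0\cup T_s$, where $T_0$ and $T_s$ contain the nodes with $z_i=0$ and $z_i=s$, respectively.

(a) Since $J$ is onto, there is $(\xi,\mu)$, with $\xi$ supported on $S$, such that $M\xi+B\mu$ equals $0$ on $S$, $-1$ on $T_0$ and $1$ on $T_s$. If $T=\emptyset$, take it nonzero in $\ker J$. For small $\varepsilon>0$, the pair $p_0+\varepsilon(\xi,\mu)$ is an equilibrium at which the nodes of $T$ are strictly saturated. It is therefore regular.

(b) Take a ball in which no node meets a threshold other than the one it occupies at $p_0$. On this ball,
$$f(x_0+\xi,u_0+\mu)-x_0=\hat f(\xi,\mu):=\alpha\xi+\varphi(W\xi+B\mu), \tag{5}$$
where
$$\varphi_i(\zeta)=\begin{cases}\zeta_i,&i\in S,\\ \max\{\zeta_i,0\},&i\in T_0,\\ \min\{\zeta_i,0\},&i\in T_s,\\ 0,&\text{otherwise.}\end{cases}$$
The map $\hat f$ is defined everywhere and is positively homogeneous. We first construct a trajectory of $\hat f$ and then scale it into the ball.

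*Step 1: moving the nonlinearity to the input.* Since $|T|\le m$, the matrix $B_T$ has full row rank. Choose $F$ with $W_T+B_TF=0$ and put $\mu=F\xi+v$. The system $\xi^+=\hat f(\xi,\mu)$ becomes
$$\xi^+=A\xi+\varphi(Bv),\qquad A=\alpha I+R_S(W+BF). \tag{6}$$
In these coordinates, $p_1$ and $p_2$ give equilibria $(\xi_1,v_1)$ and $(\xi_2,v_2)$ of (6).

*Step 2: preparing the modes that do not decay.* Regularity of $p_1$ gives $B_iv_1\ne0$ for all $i\in T$. With $S_1=S(p_1)$, we therefore have
$$\varphi(B(v_1+v'))=\varphi(Bv_1)+R_{S_1}Bv'$$
for small $v'$. Now $S\subseteq S_1\subseteq S\cup T$, and the rows of $W+BF$ in $T$ vanish. Hence $A=A_{S_1}+R_{S_1}BF$, and $(A,R_{S_1}B)$ is stabilizable.

Apply Lemma 4.3 to the deviation $\xi-\xi_1$. It provides finitely many inputs close to $v_1$ that take $\xi_1$ to a point of $\xi_2+V_s$.

*Step 3: switching.* From then on, apply $v=v_2$. By (6), the difference $\xi-\xi_2$ evolves under $A$ inside $V_s$, so it tends to zero. We have obtained a bounded state-input trajectory $(\xi(t),\mu(t))$ of $\hat f$ whose state starts at $\xi_1$ and converges to $\xi_2$.

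*Step 4: scaling.* For small $\varepsilon\in(0,1]$, all pairs $p_0+\varepsilon(\xi(t),\mu(t))$ lie in the ball. By (5) and homogeneity, they form a trajectory of (1). For the same reason, the points $p_0+\theta(p_j-p_0)$, $0<\theta\le1$, $j=1,2$, are regular equilibria. Using Lemma 4.2 for the first and last steps, we get
$$x_1\rightsquigarrow x_0+\varepsilon\xi_1\rightsquigarrow x_0+\varepsilon\xi_2\rightsquigarrow x_2 .\qquad∎$$

### C. Main result

**Theorem 4.5** *(Global stabilization):* Let Assumption 1 hold. For a regular equilibrium $(r,u^\star)$, the following are equivalent.

1. From every initial state, some input sequence gives $x(t)\to r$.
2. $r\in\mathcal A$.
3. A static state feedback, affine near $r$ and taking finitely many values elsewhere, makes $r$ globally exponentially stable.

In each component of $\mathcal E$, these properties hold for all regular equilibria or for none. **They hold for every regular principal equilibrium.**

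*Proof.* Clearly 3 implies 1, and 1 implies 2. Assume 2, and choose $K$ with $A_S+R_SBK$ Schur stable. Let $U$ be a small open Lyapunov ellipsoid around $r$. Under $\kappa(x)=u^\star+K(x-r)$, it is invariant and the closed loop is affine on it.

By Lemma 4.1, a word $(w_\ell,\dots,w_1)$, applied from left to right, sends $X$ into $U$. For $x\in X\setminus U$, let $\tau(x)$ be the least $k$ such that $(w_k,\dots,w_1)$ sends $x$ into $U$, and set $\kappa(x)=w_{\tau(x)}$. Along the closed loop, $\tau$ decreases until the state enters $U$. This takes at most $\ell$ steps. Since $X$ is bounded and $|x-r|$ is bounded below outside $U$, property 3 follows.

Next, fix a component of $\mathcal E$. Split its regular equilibria into two classes, according to whether their states lie in $\mathcal A$. By Lemma 4.4(a), the relative closures of the two classes cover the component. By Lemma 4.4(b), these closures are disjoint. Connectedness makes one class empty.

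Finally, suppose the component is unbounded. By Lemma 4.4(a), it contains regular equilibria $(x_k,u_k)$ with $|u_k|\to\infty$ and $u_k/|u_k|\to g$. Let $Z=\{i:B_ig=0\}$. Assumption 1(i) gives $|Z|<m$, so there is $F$ with $W_Z+B_ZF=0$.

Apply $u=u_k+F(x-x_k)$. For $i\in Z$, the value $z_i$ does not depend on $x$. For $k$ large, each node outside $Z$ is saturated on the same side for all $x\in X$. Thus $x^+-x_k=\alpha(x-x_k)$ on $X$, and $x_k\in\mathcal A$. By the previous paragraph, all regular equilibria of the component have their states in $\mathcal A$. ∎

We call a regular equilibrium *stabilizable* if it has these three properties.

**Corollary 4.6** *(A single input):* Let $m=1$, let all entries of $B$ be nonzero, and fix $\alpha,s,d$. For generic $W$:

- (a) Every regular principal equilibrium is stabilizable.
- (b) For each node, all but finitely many rates in $(0,\bar s)$ occur at such an equilibrium.
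- (c) If each constant input has exactly one equilibrium state, then a reference $r$ interior to $X$ is globally stabilizable if and only if $(1-\alpha)r-Wr-d\in\operatorname{image}(B)$.

*Proof.* Combine Lemma 3.1, Proposition 3.2 and Theorem 4.5. The condition in (c) says that $r$ is the state of an equilibrium. ∎

The uniqueness hypothesis in (c) holds when all principal minors of $(1-\alpha)I-W$ are positive [2]. It does not require the equilibria to be open-loop stable.

## V. Data-Driven Control from a Single Trajectory

Call a time $t$ *unsaturated for node $i$* if $0<x_i(t+1)-\alpha x_i(t)<s$. At such a time,
$$x_i(t+1)-\alpha x_i(t)=W_ix(t)+B_iu(t)+d_i. \tag{7}$$
The data are *rich* if, for each $i$, the pairs $(x(t),u(t))$ at these times affinely span $\mathbb R^{n+m}$. Richness can be checked from the data. It determines $W,B,d$ through (7), and for $d=0$ it implies the richness assumption of [1].

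The usual rank condition on the input [15] does not ensure richness, because large inputs may saturate every sample. We call an input sequence *exhaustive* if, for each $\ell$, its windows of length $\ell$ are dense in $\mathbb R^{m\ell}$. The concatenation of all rational words is exhaustive. So, almost surely, is a sequence of independent standard Gaussian inputs.

**Lemma 5.1** *(Reachable states span):* Under Assumption 1, the set $\mathcal A$ affinely spans $\mathbb R^n$.

*Proof.* Fix a node $i$. We first find $x\in\mathcal A$ and $u$ such that $i$ is the only node at a threshold.

If $m\ge2$, take any $x\in\mathcal A$. The rows of $B$ are pairwise nonparallel, so the hyperplane $\{u:z_i=s\}$ is not covered by the threshold hyperplanes of the other nodes.

If $m=1$, Proposition 3.2 and Theorem 4.5 give equilibria with states in $\mathcal A$ and $x_i$ increasing to $\bar s$ from below. Their inputs are bounded, because $z_i=(1-\alpha)x_i$ and $B_i\neq0$. A limit point is an equilibrium with $x\in\mathcal A$, $x\ne0$ and $z_i=s$. It is nondegenerate, so $T=\{i\}$.

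Now suppose that a linear functional $\nu$ is constant on $\mathcal A$. Then $u'\mapsto\nu^\top f(x,u')$ is constant. Near $u$, the $i$th component of $f(x,\cdot)$ is not affine, while all the others are. Hence $\nu_i=0$. Since $i$ was arbitrary, $\nu=0$. ∎

**Theorem 5.2** *(Data-driven stabilization):* Let Assumption 1 hold and let the state be measured without noise.

- (a) Every exhaustive input produces rich data by a finite time that does not depend on the initial state.
- (b) There is a controller, independent of $W,B,d$, that solves Problem 1 with exponential convergence whenever $r$ is the state of a stabilizable regular equilibrium. In particular, it does so for every regular principal equilibrium.

*Proof.* (a) Let $O_i=\{(x,u):x\in\mathcal A,\ 0<z_i<s\}$. For each $x\in\mathcal A$, the admissible inputs form a nonempty open set. An affine function vanishing on $O_i$ is therefore independent of $u$, and it is zero by Lemma 5.1. So $O_i$ contains $n+m+1$ affinely independent points.

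Choose product neighborhoods of these points, small enough that affine independence and $0<z_i<s$ persist. For each neighborhood, Lemma 4.1 followed by one more input gives a nonempty open set of words that produce a sample in it from any state. An exhaustive input contains a word from each of these finitely many sets.

(b) Apply an exhaustive input until the data are rich, and solve (7). Choose $u^\star$ with $(r,u^\star)$ regular, and choose $K$ and $U$ as in the proof of Theorem 4.5. Search the rational words for one that sends $X$ into $U$. Each test is finite, because the image of $X$ is a finite union of polytopes and $U$ is convex. The search ends by Lemma 4.1. Then apply the feedback $\kappa$. ∎

## VI. Output Regulation with Error Integration

We now assume that only the error $e=Cx-y$ is measured, again without noise.

**Assumption 2** *(Detectability):* The pair $(C_{\cdot S},\alpha I+W_{SS})$ is detectable whenever $C_{\cdot S}\ne0$.

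For every fixed $C$, this holds for generic $W$, by the transpose of the first argument in Lemma 3.1.

A *candidate* consists of a word $w$, a vector $\bar u$, matrices $G_0,G_1,G_2,H$ of any compatible sizes, and numbers $\Gamma>0$ and $\rho\in(0,1)$, all rational. To run it, first apply $w$. Then restart a clock $k$ at zero, set $\iota(0)=0$ and $\eta(0)=0$, and use
$$\iota^+=\iota+e,\qquad \eta^+=G_0\eta+G_1e+G_2\iota,\qquad u=\bar u+H\eta. \tag{8}$$
The candidate is abandoned as soon as it violates
$$|e(k)|+|\eta(k+1)-\eta(k)|\le\Gamma\rho^k. \tag{9}$$
The controller runs through a fixed list of all candidates. It depends only on $m$.

**Theorem 6.1** *(Regulation from outputs alone):* Let Assumptions 1 and 2 hold. Let $y\notin\mathcal H$ be the output of a principal equilibrium, for example any $y\in\mathcal Y(C)\setminus\mathcal H$. From every initial state, the controller switches finitely often, $e(t)\to0$ exponentially, and $u(t)$ converges exponentially.

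*Proof.* Let $(r,u^\star)$ be principal with $Cr=y$. By Proposition 3.2, it is regular and satisfies (4). By Theorem 4.5, $r\in\mathcal A$. Near this equilibrium, $\xi=x-r$ and $\iota$ satisfy
$$\xi^+=A_S\xi+R_SB(u-u^\star),\qquad \iota^+=\iota+C\xi .$$
This system is stabilizable. The Hautus test holds at $1$ by (4), and at the other points of modulus at least one by Assumption 1(ii).

It is also detectable from $(e,\iota)$. Indeed, an eigenvector of $A_S$ for an eigenvalue of modulus at least one is supported on $S$. Condition (4) forces $C_{\cdot S}\neq0$, so Assumption 2 applies.

An observer-based design now gives $G_0,G_1,G_2,H$ for which the linear closed loop with (8) is Schur stable. This is an open condition, so the matrices can be taken rational.

There is $\delta>0$ such that, if $|\bar u-u^\star|<\delta$ and $|\xi(0)|<\delta$, the closed loop stays in the region where $f$ is affine. It then converges geometrically, uniformly in $\xi(0)$, to a fixed point. The integrator forces $e=0$ there. Fix a rational such $\bar u$, and rational $\Gamma,\rho$ for which (9) holds on all these trajectories. By Lemma 4.1, a rational word $w$ sends $X$ to within $\delta$ of $r$.

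This candidate is never abandoned, whatever the state when it starts. Switching therefore stops at it or earlier. The last candidate satisfies (9) for all $k$, which gives both convergence claims. ∎

**Remark 6.2** *(Scope of the guarantees):* The candidate constructed in the proof also makes the state converge. An earlier candidate might pass the test without doing so, which is why Theorem 6.1 asserts convergence only of $e$ and $u$. The searches in Theorems 5.2 and 6.1 terminate, but we make no claim about their efficiency. □

## VII. Case Studies

### A. Regulation of arousal

The second case study of [1] has $15$ nodes, one input, randomly drawn $W$ and $B$, and an arousal level $\phi^\top x$. By Proposition 2.1, the synthesis theorems of [1] do not cover these dimensions.

For each $\phi$, Assumptions 1 and 2 hold for almost every $(W,B)$. Thus all but finitely many arousal levels between $\phi^\top c_-$ and $\phi^\top c_+$ belong to globally stabilizable firing patterns. Theorem 5.2 attains such a pattern from noiseless state data without knowledge of $\phi$. Theorem 6.1 attains the level from noiseless arousal measurements alone.

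### B. Crossing equilibria that cannot be stabilized

Take $\alpha=\tfrac12$, $s=1$ and
$$W=\begin{bmatrix}1&1/4\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}-1/8\\1\end{bmatrix},\qquad d=\begin{bmatrix}-1/2\\0\end{bmatrix}.$$
The equilibria have $x_2=2[u]_0^1$ and form one curve with three branches:

- $x_1=2$ for $u\le8$;
- $x_1=1+u/4-x_2/2$ for $-4\le u\le8$;
- $x_1=0$ for $u\ge-4$.

A direct check verifies Assumption 1. The interior references $(1-3u/4,\,2u)$, $0<u<1$, are therefore globally stabilizable. On the curve, they lie between the states $(1,0)$ and $(\tfrac14,2)$.

Let $\psi=x_1+x_2/4$. Trajectories that stay near these two states satisfy, respectively,
$$\psi^+-1=\tfrac32(\psi-1)+\tfrac18|u|,\qquad \psi^+-\tfrac34=\tfrac32(\psi-\tfrac34)-\tfrac18|u-1| .$$
Every trajectory starting with $\psi>1$ leaves a fixed neighborhood of the first state. Every trajectory starting with $\psi<\tfrac34$ leaves a fixed neighborhood of the second. So every path of equilibria from a saturated corner to an interior reference meets an equilibrium that is not locally stabilizable. Lemma 4.4 carries the state past it.

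### C. Nonprincipal equilibria

Consider the single-input networks
$$x^+=\alpha x+(1-\alpha)\sigma,\qquad \sigma=[h(x)+u\mathbf 1]_0^1, \tag{10}$$
with $h$ affine. They have the form (1) with $s=1-\alpha$ and $X=[0,1]^n$.

For $h(x)=(4x_1,\,4x_2-2)$, the state $r=(0,1)$ with $u=-\tfrac12$ is a regular equilibrium. If $x_2-x_1\le\tfrac12$, then $h_2\le h_1$, so $x_2^+-x_1^+\le\alpha/2<\tfrac12$ for every input. Hence $r$ cannot be approached from $0$. Both the equilibrium and the invariance of this region persist under small changes of $W$. Corollary 4.6(a) is therefore false without the word "principal".

Nor is there an efficient test for the remaining equilibria, unless P = NP.

**Theorem 7.1** *(Hardness for nonprincipal equilibria):* Given a rational network (10) that satisfies Assumption 1 and a regular nonprincipal equilibrium, it is NP-hard to decide whether the equilibrium is stabilizable. Here $\alpha$ is part of the instance.

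*Proof.* Take a 3-CNF formula with $N$ variables and three distinct variables in each clause. We may assume that neither constant assignment satisfies it.

*Construction.* Use nodes $v_j,\beta_j,\gamma_j$ for each variable, a node $c_k$ for each clause, and three nodes $\omega,a,b$. We denote each node and its state by the same symbol. Let $n$ be the number of nodes, and set $\alpha=1/(100n)$, $D=1000n$ and $\Theta=1000n^2$. Let $\mathrm{lit}_k(v)$ be the sum of the literals $v_j$ or $1-v_j$ in clause $k$. Define
$$L(x)=\sum_j(\beta_j+\gamma_j-1)+\sum_k(c_k-1)-(N+1)\omega,$$
so that $|L|\le n$ on $X$, and let
$$\begin{aligned}
h_{v_1}&=0, & h_{v_{j+1}}&=200(v_j-0.5),\\
h_{\beta_j}&=200(v_j-0.95), & h_{\gamma_j}&=200(0.05-v_j),\\
h_{c_k}&=200(\mathrm{lit}_k(v)-0.5), & h_\omega&=-3,\\
h_a&=-D, & h_b&=-D+\Theta(b-2a)+4L(x)+3 .
\end{aligned}$$
Let $r$ have $a=0$ and all other coordinates equal to $1$. With $u^\star=D-1$, it is a regular equilibrium.

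*Meaning of $L$.* Suppose $L(\sigma)>-1$. Then $u<5$, since otherwise $\sigma_\omega=1$ and $L(\sigma)\le-1$. So $\sigma_{\beta_j}>0$ forces $v_j>0.92$, and $\sigma_{\gamma_j}>0$ forces $v_j<0.08$. Every term of $L(\sigma)$ is thus nonpositive, and hence each exceeds $-1$. Therefore, for each $j$, one of $\sigma_{\beta_j},\sigma_{\gamma_j}$ is positive, and $\mathrm{lit}_k(v)>0.47$ for each $k$. Rounding $v$ then satisfies the formula.

*The equilibrium is nonprincipal.* At any equilibrium, $\sigma=x$. If $L(x)>-1$ there, then $\beta_j>0$ gives $v_{j+1}=1$, and $\gamma_j>0$ gives $v_{j+1}=0$. The satisfying assignment would be constant, which is excluded. So $L\le-1$ at all equilibria.

At an equilibrium, $a=b$ therefore implies $h_b<h_a$. Since $h_b=h_a$ would imply $a=b$, the difference $h_b-h_a$ never vanishes on $\mathcal E$. It is negative for large $|u|$ and positive at $r$. Thus $(r,u^\star)$ is not principal.

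*Unsatisfiable formulas.* In this case $L(\sigma)\le-1$ for all states and inputs. The set $\{L\le-1,\ b\le a\}$ is invariant, because $h_b<h_a$ on it. It is closed and contains $0$ but not $r$. Hence $r\notin\mathcal A$.

*Satisfiable formulas.* Start at the corner $0\in\mathcal A$. Feed in a satisfying assignment in reverse order, using $u=-1$ for false and $u=2$ for true. After $N$ steps, each $v_j$ is within $\alpha$ of its bit. One more step with $u=0$ has $L(\sigma)=0$ and leads to $L(x)\ge-0.01$. So far $a=b=0$.

Now hold $u=u^\star$. At the first step, $h_b+u\ge1.96$. Afterwards, $h_b+u\ge\Theta/2-4n>1$. Thus $\sigma=r$ at all these steps, so $x(t)\to r$ and $r\in\mathcal A$.

*Assumption 1.* Condition (i) is clear. The Jacobian of $h$ is triangular, and its only nonzero diagonal entry is $\Theta$, at node $b$. So $\alpha I+W_{SS}$ is Schur stable unless $b\in S$, in which case it has one unstable eigenvalue.

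Normalize the corresponding left eigenvector by $\nu_b=1$. Then $\nu_a=-2$ if $a\in S$. Outside columns $a$ and $b$, the entries of the Jacobian are at most $200n$ in modulus, and row $a$ is zero. The remaining part $\nu'$ of the eigenvector therefore satisfies
$$\Theta\|\nu'\|_1\le200n^2(1+\|\nu'\|_1).$$
Hence $\|\nu'\|_1\le\frac14$ and $\nu^\top\mathbf 1\neq0$, which proves (ii).

For (iii), add $(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ to $h$. All the conclusions above persist for $0<\varepsilon<0.1$. The vectors $\nu$ in (3) can be chosen rational of polynomial bit length. Each equation (3) then becomes a nonzero polynomial equation in $\varepsilon$ with coefficients of polynomial bit length. By Cauchy's root bound, a positive rational $\varepsilon$ of polynomial bit length lies below all their positive roots. This gives (iii) and completes the reduction. ∎

## VIII. Conclusions and Future Work

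For generic weights, one input that reaches every node globally stabilizes every regular principal equilibrium of a linear-threshold network. The proof resets the state by saturation, follows the equilibrium set, and crosses each threshold after preparing the modes that do not decay. With noiseless measurements, this yields controllers that need no model and use either the state or the regulated outputs alone. For nonprincipal equilibria, stabilizability can fail on open sets of weights and is NP-hard to decide. Open questions include bounds on the transients, guarantees under persistent noise, and inputs that reach only part of the network.
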